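# How Short Must an UNSAT Certificate Be? Limits of the Satisfiability Modulo Theory Approach to Secure State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability modulo theory (SMT) solvers for secure state estimation guess which sensors are attacked. They explain each wrong guess by a *certificate*, a set of mutually inconsistent sensors. We ask how much can be gained by making certificates shorter. We consider noiseless, $2\bar s$-sparse observable linear systems with rational data and at most $\bar s$ attacked sensors, under the promise that every rejected guess has a certificate of at most $h$ sensors.

For $h=2$ the state can be recovered in polynomial time. For $h=3$ recovery is NP-hard under randomized reductions, even for stable diagonal systems with scalar sensors that are $\kappa\bar s$-sparse observable, for any constant $\kappa\ge2$.

Suppose in addition that at most $\lambda\bar s$ sensors are attacked, for a fixed $\lambda<1$. Then recovery takes polynomial time if $h\lambda\le1$. It does not once $h\lambda$ exceeds a constant, unless 3-SAT instances of size $m$ can be solved in randomized time $2^{O(m^\delta)}$ for every $\delta>0$. For every fixed $h\ge2$, it takes expected time $\exp(\tilde O(\bar s^{\,1-1/(h-1)}))$ times a polynomial.

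## I. Introduction

A controller whose sensors may be compromised must estimate the state without knowing which measurements to trust. If at most $\bar s$ of $p$ sensors are attacked, this is possible exactly when the system is $2\bar s$-sparse observable [2], [3]. The remaining difficulty is computational.

Shoukry et al. [1] address it with the solver Imhotep-SMT. A SAT solver proposes at most $\bar s$ attacked sensors, and a theory solver checks the other sensors for consistency. If they are inconsistent, the theory solver returns an inconsistent subset, which all later proposals must intersect. The main tool of [1] for speeding up this loop is to shorten these certificates. Its Propositions III.4 and III.5 give certificates of at most $p-2\bar s+1$ sensors and a bound of $\binom{p}{p-2\bar s+1}$ iterations.

We study the limit of this strategy by granting the solver certificates of constant size $h$. These can be found by enumeration, and none is generated twice, so the loop ends after $O(p^h)$ iterations. The question is whether estimation then becomes tractable.

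Earlier lower bounds fall into two groups. The first concerns estimation and decoding. Mao et al. [4] prove that secure state reconstruction is NP-hard, by a reduction that does not enforce sparse observability. Bhattiprolu et al. [5] prove that the sparsest vector in a real subspace is hard to approximate. Kudria and Luo [6] prove randomized NP-hardness of bounded distance decoding at every fixed fraction of the minimum distance, a promise analogous to sparse observability. We claim no priority for hardness under a uniqueness promise alone. To our knowledge, however, none of these results controls the size of certificates.

The second group bounds the number of conflicts that an SMT solver must generate, as in [7]. Such arguments cannot give superpolynomial bounds here, since polynomially many conflicts suffice.

Our contributions, all for noiseless rational instances, are the following.

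- **An exact threshold.** Certificates of two sensors give a polynomial-time estimator. With three sensors, no such estimator exists unless NP = RP, even under $\kappa\bar s$-sparse observability (Theorem V.2).
- **A threshold up to a constant factor when $\bar s$ is conservative.** If at most $\lambda\bar s$ sensors are attacked, the largest tractable certificate size is $\Theta(1/\lambda)$, provided that 3-SAT needs randomized time $2^{m^{\Omega(1)}}$ (Proposition III.2 and Corollary V.6). For fixed $\lambda<1$, every constant size gives a subexponential algorithm (Proposition III.3).
- **Systems with prescribed certificates.** Both lower bounds use a construction that plants given certificates in a sparse observable system, one for each eigenvalue (Theorem IV.4).

The lower bounds apply to all algorithms, not only to SMT solvers. The promise concerns the given measurements, not every possible attack on the system. We make no claim about the numerical conditioning of the hard systems.

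Section II states the problem and Section III gives the algorithms. Section IV constructs the systems, and Section V derives the lower bounds. Section VI concludes.

## II. Secure State Estimation with Short Certificates

### A. Notation

We write $[k]=\{1,\dots,k\}$, and $\tilde O$ hides polylogarithmic factors. A 3-CNF formula has size $m$ if it has at most $m$ variables and at most $m$ clauses.

A *branching program* is a directed acyclic graph with a start node $o$ that has no incoming arcs. Each node other than a sink has two outgoing arcs, labelled by the literals $z_j$ and $1-z_j$ for some $j$. A Boolean input $z$ determines a path from $o$ to a sink, along the arcs whose literals equal one.

### B. System and Attack Model

We use the model of [1] without inputs or noise:
$$x^{(k+1)}=Ax^{(k)},\qquad y^{(k)}=Cx^{(k)}+a^{(k)},\qquad x^{(k)}\in\mathbb R^n,\quad y^{(k)}\in\mathbb R^p .$$
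Over a window of length $\tau\le n$, sensor $i$ reports
$$Y_i=\mathcal O_ix^*+E_i,$$
where $x^*=x^{(0)}$ and $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$. The attacked set is $S=\{i:E_i\ne0\}$, and the other sensors are *clean*.

For $\mathcal I\subseteq[p]$, we obtain $Y_{\mathcal I}$ and $\mathcal O_{\mathcal I}$ by stacking. The system is *$k$-sparse observable* if $\mathcal O_{\mathcal I}$ has trivial kernel whenever $|\mathcal I|\ge p-k$.

### C. Problem Statement

A set $\mathcal I$ is SAT if $Y_{\mathcal I}=\mathcal O_{\mathcal I}x$ has a solution, and UNSAT otherwise.

**Definition II.1 (Certifiable Instance).** An *$h$-certificate* is an UNSAT set of at most $h$ sensors. An instance with attack bound $\bar s$ is *$h$-certifiable* if every UNSAT set $\mathcal I$ with $|\mathcal I|\ge p-\bar s$ contains an $h$-certificate.

**Problem II.2 ($\mathrm{SSE}(h,\lambda,\kappa)$).** Fix integers $h,\kappa\ge2$ and a number $\lambda\in(0,1]$. The input consists of rational $A,C,Y$ and an integer $\bar s\ge1$, and has bit length $L$. It is promised that the system is $\kappa\bar s$-sparse observable, that $|S|\le\lambda\bar s$, and that the instance is $h$-certifiable. Find $x^*$.

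Apart from certifiability, the setting of [1] corresponds to $\lambda=1$ and $\kappa=2$. The second part of the next lemma is [1, Lemma III.1].

**Lemma II.3.** *In any instance of Problem II.2:*

1. *Every UNSAT set meets $S$.*
2. *If $\mathcal I$ is SAT and $|\mathcal I|\ge p-\bar s$, then its only solution is $x^*$, and $\mathcal I\cap S=\emptyset$.*
3. *If $|\Gamma|\le\bar s$ and $\Gamma$ meets every $h$-certificate, then $S\subseteq\Gamma$.*

*Proof.* The state $x^*$ satisfies all clean sensors, which gives 1. In 2, the set $\mathcal I$ contains at least $p-2\bar s$ clean sensors. These force $x=x^*$, and hence $E_{\mathcal I}=0$. In 3, the complement of $\Gamma$ is SAT by certifiability, so 2 applies. ∎

## III. What Short Certificates Provide

Any set of at most $2\bar s$ sensors that contains $S$ determines $x^*$: we discard it and solve the remaining linear equations. Each algorithm below finds such a set.

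**Proposition III.1.** *$\mathrm{SSE}(2,1,2)$ can be solved in deterministic polynomial time.*

*Proof.* Form the graph whose edges are the UNSAT pairs. Since $p-\bar s\ge2$, a one-sensor certificate in Definition II.1 can be enlarged to a pair inside $\mathcal I$. By Lemma II.3, $S$ is therefore a vertex cover that lies in every vertex cover of size at most $\bar s$. So $S$ is the unique minimum vertex cover.

The Nemhauser–Trotter theorem [9] gives, in polynomial time, a set that contains a minimum vertex cover and has at most twice its size. This set contains $S$ and has at most $2\bar s$ elements. ∎

**Proposition III.2.** *If $h\lambda\le1$, then $\mathrm{SSE}(h,\lambda,2)$ can be solved in deterministic polynomial time.*

*Proof.* Take a maximal family of disjoint $h$-certificates. Each meets $S$, so their union has at most $h|S|\le\bar s$ elements. By maximality the union meets every $h$-certificate, so it contains $S$. ∎

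When $\lambda<1$, each attacked sensor is contradicted by many disjoint groups of clean sensors. This is the structure of a locally decodable code, and the sampling argument of Katz and Trevisan [10] turns it into an algorithm.

**Proposition III.3.** *For fixed $h\ge2$ and $\lambda<1$, $\mathrm{SSE}(h,\lambda,2)$ has a zero-error randomized algorithm with expected running time*
$$\exp\!\Big(O\big(\bar s^{\,1-\frac1{h-1}}(\log 2\bar s)^{\frac1{h-1}}\big)\Big)\,L^{O(1)}.$$

*Proof.* Fix $i\in S$. A *witness* for $i$ is a set $P$ of at most $h-1$ clean sensors, possibly empty, such that $P\cup\{i\}$ is UNSAT. Put $\gamma=(1-\lambda)\bar s/(h-1)$.

Suppose we have disjoint witnesses $P_1,\dots,P_k$ with $k\le\gamma$. The set $(S\setminus\{i\})\cup P_1\cup\dots\cup P_k$ has at most $\bar s$ elements and omits $i$. By Lemma II.3, some $h$-certificate avoids this set and contains $i$, which gives another disjoint witness. Thus $i$ has at least $\gamma$ disjoint witnesses.

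Let $\theta=(\ln(2\bar s)/\gamma)^{1/(h-1)}$. If $\theta>1/2$, then $\bar s$ is bounded and exhaustive search takes polynomial time. Otherwise, put each sensor in a set $\mathcal J$ independently with probability $\theta$. Consider two independent events:

- $\mathcal J$ avoids $S$. This has probability at least $e^{-2\theta\bar s}$.
- $\mathcal J$ contains a witness for every $i\in S$. This has probability at least $1-\bar s\exp(-\gamma\theta^{h-1})=1/2$.

When both occur, $\Gamma=\{i:\mathcal J\cup\{i\}\text{ is UNSAT}\}$ equals $S$. We repeat until $|\Gamma|\le\bar s$ and the complement of $\Gamma$ is SAT. By Lemma II.3 the resulting state is correct. ∎

## IV. Systems with Prescribed Certificates

It is easy to make chosen sets of sensors inconsistent. The difficulty is to do so while keeping the system sparse observable, without knowing which sensors are attacked.

### A. Encoding a Formula

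Divide $N=Qm$ coordinates into $m$ groups of size $Q$. A vector $z\in\{0,1\}^N$ is *one-hot* if it has exactly one nonzero entry in each group. The following lemma is proved in the Appendix.

**Lemma IV.1.** *For every integer $K\ge3$ there are an integer $b$, with $Q=2^b>K$, and a randomized polynomial-time algorithm with the following behavior. Given a 3-CNF formula $\varphi$ of sufficiently large size $m$, it either aborts or outputs:*

- *an integer matrix $H$ with $N=Qm$ columns, and an integer vector $t$;*
- *a 3-CNF formula $\psi(z,w)$ of size $\tilde O(m)$, where $z\in\{0,1\}^N$ and $w\in\{0,1\}^M$;*
- *branching programs of size $m^{O(1)}$ for Boolean functions $w_1(z),\dots,w_M(z)$.*

*In every solution of $\psi$, the vector $z$ is one-hot, $Hz=t$ and $w=w(z)$. Such a solution yields a solution of $\varphi$ in polynomial time. If $\varphi$ is satisfiable, then with probability $\Omega(1/m)$ the output is **good**, meaning that:*

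- *(G1) every set of at most $Km$ columns of $H$ has nullity less than $b$ over $\mathbb R$;*
- *(G2) $\psi$ has exactly one solution $(z^*,w^*)$.*

From now on we assume that the output is good. Other outputs do no harm, because our reductions can be run with a time limit, repeated $O(m)$ times, and checked against $\varphi$.

### B. Claims and Refutations

Each sensor will represent a statement about $z^*$, and it will be clean if that statement is true.

**Definition IV.2 (Claim System).** A *claim* is a Boolean function of $z$, given by a branching program of size $m^{O(1)}$. A *claim system* consists of:

- a list of $p$ claims, which includes, for each $j\in[N]$, $\rho$ designated copies of the claim "$z_j=0$", called the *anchors* of $j$;
- a nonempty family $\mathcal R$ of subsets of $[p]$, called *refutations*, each of which has at most $h$ elements and contains a claim that is false at $z^*$.

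We write $F\subseteq[p]$ for the set of claims that are false at $z^*$.

### C. The Subspace of One Refutation

Fix $R\in\mathcal R$. Build a branching program with sinks $\{\bot\}\cup R$ as follows. It evaluates the clauses of $\psi(z,w(z))$ in turn, and goes to $\bot$ if one fails. Otherwise it goes to the first claim of $R$ that is false at $z$, or to the last claim if none is false. The program has size $m^{O(1)}$. The only input that avoids $\bot$ is $z^*$, whose path ends in $F$.

We linearize this program in the manner of Sherali and Adams [11]. Consider tuples $\xi=(\zeta,(\Lambda_v)_v)$, where $\zeta\in\mathbb R$ and, for each node $v$, $\Lambda_v$ is a linear functional on the real polynomials in $z$ of degree at most $b+1$. Let $V_R$ be the space of tuples that satisfy
$$\Lambda_v\big((z_j^2-z_j)f\big)=0\qquad\text{for all }v,\ j,\ \deg f\le b-1,\tag{IV.1}$$
$$\Lambda_v\big((Hz-t)_k\,f\big)=0\qquad\text{for all }v,\ k,\ \deg f\le b,\tag{IV.2}$$
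$$\Lambda_v(f)=\sum_{\alpha:\,u\to v}\Lambda_u(l_\alpha f)\qquad\text{for all }v\ne o,\ \deg f\le b,\tag{IV.3}$$
$$\Lambda_\bot=0.\tag{IV.4}$$
In (IV.3), the sum runs over the arcs $\alpha$ entering $v$, and $l_\alpha$ is the literal of $\alpha$. Since $b$ is constant, this is a rational linear system of size $m^{O(1)}$.

Define $\xi_R^*$ by taking $\zeta=0$, $\Lambda_v(f)=f(z^*)$ for $v$ on the path of $z^*$, and $\Lambda_v=0$ for all other $v$. Then $\xi^*_R\in V_R$. Put $\nu(\xi)=\Lambda_o(1)$, so that $\nu(\xi_R^*)=1$.

For $j\in[N]$, let $\pi_j(\xi)\in\mathbb R^\Delta$ list $\zeta$ and the numbers $\Lambda_v(z_jf)$, over all nodes $v$ and all monomials $f$ of degree at most $b$. Here $\Delta=m^{O(1)}$.

**Lemma IV.3.** *If $\xi\in V_R$ and $\pi_j(\xi)\ne0$ for at most $Km$ indices $j$, then $\xi=\nu(\xi)\,\xi_R^*$.*

*Proof.* Let $J$ be the set of these indices. Since $Km<N$, some $\pi_j(\xi)$ vanishes, so $\zeta=0$. By (G1), we can partition $J=J_0\cup J_1$ so that $|J_0|\le b-1$ and the column submatrix $H_{J_1}$ has a left inverse $H_{J_1}^+$.

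Define an affine map $\Phi:\mathbb R^{J_0}\to\mathbb R^N$ by
$$\Phi(\eta)_{J_0}=\eta,\qquad \Phi(\eta)_{J_1}=H_{J_1}^+(t-H_{J_0}\eta),\qquad \Phi(\eta)_j=0\ \text{ for }j\notin J.$$
Each polynomial $z_j-\Phi(z_{J_0})_j$ is a linear combination of the entries of $Hz-t$ and the variables outside $J$. By (IV.2) and the definition of $J$, every $\Lambda_v$ annihilates its product with any polynomial of degree at most $b$. Substituting one factor of a monomial at a time, we obtain
$$\Lambda_v(f)=\Lambda_v\big(f(\Phi(z_{J_0}))\big)\qquad\text{for }\deg f\le b+1.$$

By (IV.1), the argument on the right can be replaced by its multilinear reduction. For $\eta\in\{0,1\}^{J_0}$, let $\delta_\eta(z_{J_0})$ be the multilinear indicator polynomial of $\eta$, and put $c_v(\eta)=\Lambda_v(\delta_\eta)$. Then
$$\Lambda_v(f)=\sum_{\eta\in\{0,1\}^{J_0}}c_v(\eta)\,f(\Phi(\eta))\qquad\text{for }\deg f\le b+1.\tag{IV.5}$$

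Apply (IV.5) to $f=(z_j^2-z_j)\delta_\eta$. By (IV.1), $c_v(\eta)=0$ unless $\Phi(\eta)$ is Boolean. If $\Phi(\eta)$ is Boolean, then (IV.3) with $f=\delta_\eta$ gives
$$c_v(\eta)=\sum_{\alpha:\,u\to v}l_\alpha(\Phi(\eta))\,c_u(\eta)\qquad\text{for }v\ne o.$$
By induction in topological order, $c_v(\eta)$ equals $c_o(\eta)$ on the path of $\Phi(\eta)$ and vanishes elsewhere. If $\Phi(\eta)\ne z^*$, this path ends in $\bot$, so $c_o(\eta)=0$ by (IV.4). Only the point $z^*$ can remain in (IV.5). Hence $\xi$ is a multiple of $\xi_R^*$, and applying $\nu$ identifies the factor. ∎

### D. Assembling the System

A diagonal system splits into one static estimation problem for each eigenvalue [4]. We use this fact to give each refutation its own eigenvalue.

**Theorem IV.4.** *Fix $K$, $h$, and a polynomial bound on the size of claims. There is a polynomial $\rho_0$ with the following property. Let a claim system with $\rho\ge\rho_0(m)$ and an integer $\bar s$ satisfy:*

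- *(C1) $|F|\le\lambda\bar s$;*
- *(C2) $\kappa\bar s\le Km\rho/2$;*
- *(C3) every set of at most $\bar s$ claims that meets all refutations contains $F$.*

*Then in time $(mp)^{O(1)}$ one can construct an instance of $\mathrm{SSE}(h,\lambda,\kappa)$ with $p$ scalar sensors, in which $A$ is diagonal with entries in $(0,1)$. The vector $z^*$ is a known affine function of its solution $x^*$.*

*Proof.* Choose $\rho_0\ge2(\Delta+h)$, where $\Delta$ bounds the lengths of the vectors $\pi_j$ for all refutations. For $R\in\mathcal R$ and $i\in[p]$, define a linear functional on $V_R$ by
$$\sigma_{R,i}(\xi)=\begin{cases}\Lambda_i(1)&\text{if } i\in R,\\[2pt] \sum_{l\ge1}k^{\,l-1}\,\pi_j(\xi)_l&\text{if }i\notin R\text{ is the }k\text{th anchor of }j,\\[2pt] 0&\text{otherwise.}\end{cases}$$
In the first case, $\Lambda_i$ is the functional of the sink $i$. These functionals have three properties.

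(a) *$\sigma_{R,i}(\xi_R^*)=0$ for $i\notin F$.* The path of $z^*$ ends in $F$, and $\pi_j(\xi_R^*)=0$ whenever $z_j^*=0$.

(b) *$\sum_{i\in R}\sigma_{R,i}=\nu$.* Sum (IV.3) with $f=1$ over all $v\ne o$. The two literals leaving a node add up to one, so the values $\Lambda_v(1)$ at the sinks add up to $\Lambda_o(1)$. The sink $\bot$ contributes zero.

(c) *If $\xi\neq0$ and $\nu(\xi)=0$, then $\sigma_{R,i}(\xi)\ne0$ for more than $Km\rho/2$ sensors $i$.* By Lemma IV.3, more than $Km$ of the vectors $\pi_j(\xi)$ are nonzero. A nonzero polynomial of degree less than $\Delta$ has fewer than $\Delta$ roots. So for each such $j$, at least $\rho-\Delta-h\ge\rho/2$ anchors have a nonzero value.

By Gaussian elimination, compute a point $\xi_R^0\in V_R$ with $\nu(\xi_R^0)=1$ and a basis of $V_R^0=V_R\cap\ker\nu$. The state space is $\bigoplus_RV_R^0$, written in these bases. Put $\tau=|\mathcal R|$. The free coordinate $\zeta$ makes every $V_R^0$ nonzero, so $\tau\le n$.

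Assign to the refutations distinct numbers $\omega_R\in\{1/(\tau+1),\dots,\tau/(\tau+1)\}$, and set
$$(Ax)_R=\omega_Rx_R,\qquad C_ix=\sum_R\sigma_{R,i}(x_R),\qquad y_i^{(k)}=\sum_R\omega_R^k\,\sigma_{R,i}(\xi_R^0)\quad(0\le k<\tau).$$
All these data have polynomial bit length. The Vandermonde matrix $(\omega_R^k)$ is invertible, so
$$\begin{aligned}\mathcal O_ix=0&\iff\sigma_{R,i}(x_R)=0\ \text{ for all }R,\\ Y_i=\mathcal O_ix&\iff\sigma_{R,i}(\xi_R^0-x_R)=0\ \text{ for all }R.\end{aligned}$$

We now check the three promises. By (c) and (C2), the system is $\kappa\bar s$-sparse observable.

Put $x_R^*=\xi_R^0-\xi_R^*\in V_R^0$. By (a), the attacked set satisfies $S\subseteq F$, so $|S|\le\lambda\bar s$.

By (b), $\sum_{i\in R}\sigma_{R,i}(\xi_R^0-x_R)=1$ for every state $x$, so each refutation is UNSAT. Let $\mathcal I$ be UNSAT with $|\mathcal I|\ge p-\bar s$. It meets $F$, so its complement does not contain $F$. By (C3), $\mathcal I$ contains a refutation. Thus the instance is $h$-certifiable.

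Finally, $z_j^*$ is the entry $\Lambda_o(z_j)$ of $\xi_R^0-x_R^*$, for any $R$. ∎

## V. Lower Bounds

It remains to design claim systems that satisfy (C1)–(C3). Representing local statements by vertices and contradictions by edges goes back to Feige et al. [12]. The claims below are coordinates of the long code [13] and of its biased version, as used in [15].

### A. Certificates of Three Sensors

**Lemma V.1 (Brace and Daykin [14]).** *Let $\mathcal F$ be a family of subsets of a $Q$-element set, $Q\ge4$. Suppose that any three members, not necessarily distinct, have a common element. If $|\mathcal F|>\frac5{16}2^Q$, then all members have a common element.*

**Theorem V.2.** *Fix $\kappa\ge2$. Then $\mathrm{SSE}(2,1,\kappa)$ can be solved in polynomial time, while $\mathrm{SSE}(3,1,\kappa)$ has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. The lower bound holds even when $A$ is diagonal with entries in $(0,1)$.*

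*Proof.* The first statement follows from Proposition III.1. For the second, apply Lemma IV.1 with $K=12\kappa$. Let $\rho$ be the least multiple of $2^Q$ that is at least $\max\{\rho_0(m),M\}$. Besides the anchors, take the following claims:

- for each group and each subset $T$ of that group, $8\rho/2^Q$ copies of "$z_j=1$ for some $j\in T$";
- for each $k\in[M]$, the two claims "$w_k=0$" and "$w_k=1$".

To define the refutations, treat $z$ and $w$ as independent variables, with $z$ one-hot. A set of at most three claims is a refutation if it is unsatisfiable, either alone or together with one clause of $\psi$. These sets can be listed in polynomial time, and each contains a claim that is false at $(z^*,w^*)$.

Each group has $(Q+8)\rho$ claims, of which $\rho$ anchors and $4\rho$ others are false. Put
$$\bar s=|F|=5m\rho+M\le6m\rho .$$
Then (C1) and (C2) hold. To prove (C3), let $\mathcal I$ contain no refutation, and suppose that
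$$|\mathcal I|\ge p-\bar s=m(Q+3)\rho+M.\tag{V.1}$$
We show that $\mathcal I$ is the complement of $F$.

Fix a group, and let $\mathcal F$ consist of the sets $T$ whose claim has a copy in $\mathcal I$. Any three members of $\mathcal F$ intersect. If $|\mathcal F|\le\frac5{16}2^Q$, the group contributes at most $(Q+\frac52)\rho$ claims to $\mathcal I$.

Otherwise, Lemma V.1 gives an element $j$ common to all members. The subsets containing $j$ form $2^{Q-2}$ pairs, each with intersection $\{j\}$. Since $|\mathcal F|>2^{Q-2}$, the family contains both sets of some pair. These two claims and an anchor of $j$ would form a refutation, so $\mathcal I$ contains no anchor of $j$. The group therefore contributes at most $4\rho+(Q-1)\rho=(Q+3)\rho$ claims. Equality requires that it contribute exactly the claims that hold when $z_j=1$.

Each variable $w_k$ contributes at most one claim. By (V.1), every group contributes $(Q+3)\rho$ claims and every $w_k$ contributes one. Hence $\mathcal I$ is the set of all claims that hold at some pair $(z,w)$ with $z$ one-hot.

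The value of each variable in this pair is stated by a single claim of $\mathcal I$. A violated clause would therefore give a refutation inside $\mathcal I$. So $(z,w)$ satisfies $\psi$ and equals $(z^*,w^*)$, which proves (C3).

Since $p=m^{O(1)}$, Theorem IV.4 gives an instance of $\mathrm{SSE}(3,1,\kappa)$ in polynomial time. Its solution yields $z^*$, and hence a solution of $\varphi$. ∎

On these instances, the SMT loop with shortest certificates stops after $O(p^3)$ iterations, and all of its theory reasoning takes polynomial time. The hardness lies entirely in the calls to the SAT solver.

### B. A Conservative Bound on the Attack

The preceding proof uses the whole attack budget. When $\lambda<1$, a false claim must remain refutable after many true claims have been discarded. We achieve this by making claims about a locally correctable encoding of $(z^*,w^*)$. Two known results are needed.

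**Lemma V.3 (Dinur, Guruswami, Khot and Regev [15, Lemma 2.5]).** *For every integer $g\ge2$ and every $\epsilon>0$ there is an integer $t_0\ge2$ with the following property. Let $\mathcal F$ be a family of subsets of any finite set. Suppose that a random subset, which includes each element independently with probability $1-1/g$, lies in $\mathcal F$ with probability at least $\epsilon$. Then some $g+1$ members of $\mathcal F$, not necessarily distinct, have fewer than $t_0$ common elements.*

**Lemma V.4 (Barto and Kozik [16]; Guruswami, Ren and Sandeep [17, Theorem 14]).** *For all integers $r,r'\ge2$ there is an integer $\ell$ with the following property. Consider a constraint satisfaction problem whose constraints have arity at most $r'$. Suppose that each nonempty set $B$ of at most $\ell$ variables has a list of at most $r$ assignments, each satisfying all constraints inside $B$. Suppose also that for all such $B,B'$, equal or not, the two lists have members that agree on $B\cap B'$. Then the problem is satisfiable.*

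The theorem in [17] is stated for binary constraints. The form above follows by applying it to the binary problem that has one variable for each constraint, ranging over that constraint's satisfying assignments, and requires agreement on shared variables. This multiplies $\ell$ by $r'$.

**Theorem V.5.** *Fix $\kappa\ge2$, $\lambda\in(0,1]$ and an integer $q\ge2$, and let*
$$h\ge3q\big(\lfloor q/\lambda\rfloor+2\big)+1 .$$
*If $\mathrm{SSE}(h,\lambda,\kappa)$ has a randomized polynomial-time algorithm, even just for diagonal $A$ with entries in $(0,1)$, then 3-SAT instances of size $m$ can be solved in randomized time $\exp(\tilde O(m^{1/(q-1)}))$.*

*Proof.* **Constants.** Put $g=\lfloor q/\lambda\rfloor+1$. Since $1/g<\lambda/q$, we can choose a rational $\epsilon>0$ with
$$(1+\epsilon)/g\le\lambda(1-2\epsilon)/q .$$
Take $t_0$ from Lemma V.3, and put $r=t_0^{\,q}$ and $r'=\max\{q+1,r\}$. Take $\ell$ from Lemma V.4. Apply Lemma IV.1 with $K=\lceil4\kappa g/\epsilon\rceil$.

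**The code.** Let $\mathbb F$ be a fixed prime field with more than $q$ elements. Let $X=\mathbb F^d$, where $d$ is least such that $\binom d{q-1}\ge N+M$. Then $|X|=\exp(\tilde O(m^{1/(q-1)}))$, and $|X|$ grows faster than any polynomial in $m$.

Let $\mathcal C$ be the space of functions $f:X\to\mathbb F$ that satisfy
$$\sum_{k=0}^q(-1)^k\binom qk f(\alpha+k\beta)=0\qquad\text{for all }\alpha,\beta\in X.\tag{V.2}$$
It contains the Reed–Muller code of polynomials of degree less than $q$, so $\dim\mathcal C\ge N+M$. By Gaussian elimination, find $X_0\subseteq X$ such that restriction is a bijection from $\mathcal C$ to $\mathbb F^{X_0}$. Place the variables of $\psi$ at distinct points of $X_0$.

Let $\Pi$ be the constraint satisfaction problem on the values of $f$ with these constraints:

- the relations (V.2);
- value $0$ or $1$ at the points carrying variables, and value $0$ on the rest of $X_0$;
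- the clauses of $\psi$.

By (G2), $\Pi$ has a unique solution $f^*$. Each value of $f^*$ is a known $\mathbb F$-linear combination of the entries of $(z^*,w(z^*))$. A branching program of size $m^{O(1)}$ computes it from $z^*$ by keeping a running sum.

**The claims.** A *view* is a tuple $W\in X^\ell$, and $f(W)\in\mathbb F^\ell$ is the tuple of its values. For each view $W$ and each map $\chi:\mathbb F^\ell\to[g]$, take the claim "$\chi(f(W))\ne1$". There are $P=|X|^\ell g^{|\mathbb F|^\ell}$ such claims, and exactly $P/g$ of them are false. Add the anchors, read as claims about the points that carry the variables $z_j$. Put
$$\rho=\Big\lfloor\frac{\epsilon P}{gm}\Big\rfloor,\qquad\bar s=\Big\lceil\frac{(1-2\epsilon)P}q\Big\rceil .$$
For large $m$ we have $\rho\ge\rho_0(m)$, $m\rho\ge\epsilon P/(2g)$ and $\bar s<(1-\epsilon)P/q$. Hence
$$|F|=P/g+m\rho\le(1+\epsilon)P/g\le\lambda\bar s,\qquad Km\rho/2\ge\kappa P\ge\kappa\bar s,$$
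which are (C1) and (C2).

Call a set $R$ of at most $h$ claims a refutation if there is a set $D\subseteq X$ such that:

- $D$ has at most $3(q+1)\ell$ points and includes all points mentioned in $R$;
- no $f:D\to\mathbb F$ satisfies both the claims of $R$ and the constraints of $\Pi$ inside $D$.

Every refutation contains a false claim, since $f^*$ satisfies $\Pi$. Any claim with $\chi\equiv1$ is a refutation by itself, so the family is nonempty. It can be listed in time $|X|^{O(1)}$.

**Short lists.** To prove (C3), let $\Gamma$ meet all refutations, with $|\Gamma|\le\bar s$. Call a view *usable* if at least an $\epsilon$ fraction of its claims lie outside $\Gamma$. Since $\bar s<(1-\epsilon)P/q$, the fraction of unusable views is less than $1/q$.

For uniformly random $\chi$, the set of tuples with $\chi\ne1$ has the distribution of Lemma V.3. So each usable view has at most $g+1$ claims outside $\Gamma$ that together allow fewer than $t_0$ values.

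Now let $W$ be any view. For a uniformly random view $U$, each of $W+U,\dots,W+qU$ is uniform. We can therefore fix $U$ so that all $q$ of them are usable. Let $\widehat W$ be the set of points in $W,W+U,\dots,W+qU$. Let $J(W)$ collect the claims just chosen for these $q$ usable views. Then
$$|\widehat W|\le(q+1)\ell,\qquad|J(W)|\le q(g+1),\qquad J(W)\cap\Gamma=\emptyset .$$
By (V.2), the values on the $q$ usable views determine the value on $W$. Hence there is a list $\mathcal L(W)\subseteq\mathbb F^\ell$ of at most $r$ tuples such that

$$f\text{ satisfies }J(W)\text{ and the constraints inside }\widehat W\ \Longrightarrow\ f(W)\in\mathcal L(W).\tag{V.3}$$

**Every false claim lies in $\Gamma$.** Suppose that $i\in F\setminus\Gamma$, and let $W_0$ be a view containing the points that $i$ mentions. For each tuple of $\mathcal L(W_0)$ other than $f^*(W_0)$, choose a coordinate where the two differ. Let $Z$ be the set of the corresponding points, or one point of $W_0$ if there are none. Then $|Z|\le r$. Since $f^*$ violates $i$,
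$$f(W_0)\in\mathcal L(W_0)\text{ and }f\text{ satisfies }i\ \Longrightarrow\ f|_Z\ne f^*|_Z.\tag{V.4}$$
Let $\Pi'$ be $\Pi$ with the additional constraint $f|_Z\ne f^*|_Z$. It has arity at most $r'$ and is unsatisfiable.

For each nonempty set $B$ of at most $\ell$ points, fix a view $W_B$ that enumerates $B$, with repetitions if necessary. Give $B$ the list of those assignments $f:B\to\mathbb F$ that have $f(W_B)\in\mathcal L(W_B)$ and satisfy the constraints of $\Pi'$ inside $B$. This list has at most $r$ members.

For two such sets $B$ and $B'$, consider the claims
$$J(W_B)\cup J(W_{B'})\cup J(W_0)\cup\{i\}.$$
There are at most $3q(g+1)+1\le h$ of them and none lies in $\Gamma$, so they do not form a refutation. Hence some $f$ on $D=\widehat W_B\cup\widehat W_{B'}\cup\widehat W_0$ satisfies these claims and the constraints of $\Pi$ inside $D$. By (V.3) and (V.4), $f$ also satisfies the additional constraint, and its restrictions to $B$ and $B'$ belong to their lists. These restrictions agree on $B\cap B'$.

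Lemma V.4 now makes $\Pi'$ satisfiable, a contradiction. This proves (C3). Theorem IV.4 constructs the instance in time $|X|^{O(1)}$, and the result follows. ∎

**Corollary V.6.** *Suppose that, for some $\delta>0$, 3-SAT has no randomized algorithm with running time $2^{O(m^\delta)}$. Then there is a constant $c=c(\delta)$ such that, for all $h$, $\lambda$ and $\kappa$, the problem $\mathrm{SSE}(h,\lambda,\kappa)$ can be solved in polynomial time if $h\lambda\le1$, and has no randomized polynomial-time algorithm if $h\lambda\ge c$.*

*Proof.* Choose $q$ with $1/(q-1)<\delta$ and put $c=3q^2+6q+1$. Apply Proposition III.2 and Theorem V.5. ∎

Proposition III.4 of [1] covers all UNSAT sets of more than $p-2\bar s$ sensors, which is a wider class than that of Definition II.1. Theorem V.5 also limits what an improvement of that statement could achieve.

**Corollary V.7.** *Consider the noiseless, $2\bar s$-sparse observable rational instances with at most $\bar s$ attacked sensors in which every UNSAT set of more than $p-2\bar s$ sensors contains a $73$-certificate. A polynomial-time estimator for these instances would solve 3-SAT in randomized time $\exp(\tilde O(\sqrt m))$.*

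*Proof.* Take the instances of Theorem V.5 with $q=3$, $\lambda=1/2$ and $h=73$, and replace the attack bound $\bar s$ by $\lfloor\bar s/2\rfloor$. ∎

**Remark V.8.** We do not assume the exponential time hypothesis. Algorithms with running time $2^{o(k)}L^{O(1)}$ have recently been reported for hitting sets of size $k$ in families of bounded-size sets [8]. A saving of polylogarithmic factors in the exponent is compatible with the hypothesis of Corollary V.6. Proposition III.3 saves a power of $\bar s$ in the exponent, but it needs $\lambda<1$.

## VI. Conclusions

In the noiseless model, and unless NP = RP, a bound on certificate size guarantees polynomial-time estimation only when that bound is at most two. Multiplying the sparse observability requirement by a constant does not move this threshold. Overestimating the number of attacked sensors by a factor $1/\lambda$ does move it, to $\Theta(1/\lambda)$ under the hypothesis of Corollary V.6.

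Two questions remain open. The first is the exact threshold for a given $\lambda<1$. The second is the true running time above that threshold, where our lower bound is quasi-polynomial and our upper bound is subexponential. The two bounds come from Reed–Muller codes and from the Katz–Trevisan argument, so this gap mirrors the one for the length of constant-query locally correctable codes.

## Appendix: Proof of Lemma IV.1

We find a large set of sparse vectors with the same image under $H$ and hash it onto the assignments of $\varphi$. This follows the approach of Micciancio [18] and, over the reals, of [5]. The isolation step is that of Valiant and Vazirani [19]. Throughout, $b$ is sufficiently large in terms of $K$, and $m$ is sufficiently large in terms of $b$.

**The matrix.** Put $n_0=4Km$ and $k_0=n_0/(8b)$. Let $H$ stack three independently chosen matrices:

- $H_0$ has $m$ rows and computes the sum of each group.
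- $H_1$ has $n_0$ rows, and each of its columns is a sum of $2b$ independent, uniformly random standard basis vectors.
- $H_2$ has $n_0$ rows and independent Bernoulli entries with mean $\theta=b/k_0\le1/2$.

Let $v\in\mathbb F_2^N$ have weight $k$. If $H_1v=0$ over $\mathbb F_2$, then the $2bk$ basis vectors involved can be matched into equal pairs. This has probability at most $(2bk/n_0)^{bk}$. For $1\le k\le k_0$,
$$\binom Nk\Big(\frac{2bk}{n_0}\Big)^{bk}\le\Big(\frac{eN}k\cdot\frac{2bk}{n_0}\cdot4^{1-b}\Big)^k=\Big(\frac{2eb}{K2^b}\Big)^k\le20^{-k}.$$
So with probability at least $0.9$, every nonzero vector in the binary kernel of $H_1$ has weight greater than $k_0$.

Now let $V\subseteq\mathbb F_2^N$ be a $b$-dimensional subspace whose nonzero vectors all have weight greater than $k_0$. A row of $H_2$ is orthogonal to $V$ with probability
$$2^{-b}\sum_{v\in V}(1-2\theta)^{|v|}\le2^{-b}+e^{-2b}\le2^{1-b}.$$
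At most $\binom N{Km}2^{bKm}\le2^{2bKm}$ subspaces of dimension $b$ are supported on at most $Km$ coordinates. The probability that $H_2$ annihilates any such $V$ is therefore at most $2^{2bKm+4Km(1-b)}=o(1)$. The rank of an integer matrix over $\mathbb R$ is at least its rank over $\mathbb F_2$. Hence (G1) holds with probability at least $0.9-o(1)$.

The entries of $H_1$ and $H_2$ have expected sum $(2b+8b^2)N\le9b^2N$. Abort if their sum exceeds $90b^2N$, which happens with probability at most $0.1$.

**A large fiber.** Fix a matrix $H$ that passes this test. Choose a uniformly random one-hot vector $z_0$, and put
$$t=Hz_0,\qquad\mathcal Z=\{z\in\{0,1\}^N:Hz=t\}.$$
Because of $H_0$, all elements of $\mathcal Z$ are one-hot.

By Markov's inequality, at least half of the $2^{bm}$ one-hot vectors satisfy $\|H_1z\|_1+\|H_2z\|_1\le180b^2m$. The number of images of these vectors under $H$ is at most
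$$\binom{180b^2m+8Km}{8Km}\le b^{24Km}\le2^{bm/2}.$$
At most $2^{bm/2+m}$ of them therefore lie in fibers of size less than $2^m$. So $2^m\le|\mathcal Z|\le2^{bm}$ with probability at least $1/2-o(1)$.

**Isolation.** Regard $\varphi$ as a formula in exactly $m$ variables. Choose $k\in[bm+1]$ uniformly. Let $G(z)=Tz+c$ map $\mathbb F_2^N$ to $\mathbb F_2^{m+k}$, where $T$ is a uniformly random Toeplitz matrix and $c$ is a uniformly random vector. The values of $G$ are uniform and pairwise independent.

Accept $z\in\mathcal Z$ if the first $m$ bits of $G(z)$ satisfy $\varphi$ and the remaining bits are zero. If $\varphi$ has $u\ge1$ solutions, the expected number of accepted vectors is $\mu=|\mathcal Z|\,u\,2^{-m-k}$. Since $1\le|\mathcal Z|u2^{-m}\le2^{bm}$, some value of $k$ gives $1/4<\mu\le1/2$. For that value, pairwise independence shows that exactly one vector is accepted with probability at least $\mu-\mu^2\ge3/16$. Altogether, (G1) and unique acceptance hold simultaneously with probability $\Omega(1/m)$.

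**The formula.** A product with a Toeplitz matrix is part of a product of polynomials. Fixing one operand in the bilinear multiplication algorithm of [20] gives a circuit of $\tilde O(m)$ XOR gates and constants that computes $G$. The entries of $H$ have sum $O(m)$. Binary counters that add one variable $z_j$ at a time therefore compute $Hz$ with $\tilde O(m)$ gates of fan-in two.

Introduce one variable of $w$ for each gate. Let $\psi$ state that every gate is evaluated correctly, that $Hz=t$, and that $G(z)$ meets the acceptance condition. This is a 3-CNF formula of size $\tilde O(m)$. Its solutions correspond bijectively to the accepted vectors, so unique acceptance gives (G2). The first $m$ bits of $G(z)$ then solve $\varphi$.

Finally, each gate computes either an affine function of $z$ over $\mathbb F_2$, or a function of one variable and one partial sum of size $O(m)$. In both cases, a branching program of polynomial size for the gate can be written down in polynomial time. ∎
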